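# A Dimension-Free Lower Bound for Approximate Diagonalization of Higher-Order Cumulant Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical contrast in independent component analysis (ICA) is the $\ell_1$-norm of the diagonal of a cumulant tensor in an orthonormal basis. We ask how large this contrast can be made for an arbitrary tensor. We prove that every real symmetric third-order tensor has an orthonormal basis in which the $\ell_1$-norm of the diagonal is at least half the Frobenius norm, whatever the dimension. For order $d$, a dimension-free inequality holds for the $\ell_{2/(d-1)}$-quasi-norm of the diagonal, in both the real and the complex case, and this exponent cannot be increased. It follows that the worst-case maximum of the contrast in dimension $n$ is of order $n^{(3-d)/2}$ times the Frobenius norm. A deterministic deflation algorithm attains this order and can initialize Jacobi-type methods. Local optimality alone does not suffice: it loses a factor of exactly the order $\sqrt n$ when $d=3$, and gives no bound when $d\ge4$.

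**Keywords.** Independent component analysis, cumulant tensors, approximate diagonalization, best rank-one approximation ratio, deflation, Jacobi-type algorithms.

## 1. Introduction

Let $\mathcal A$ be a tensor of order $d\ge3$ and dimension $n$. In the *real case*, $\mathcal A$ is real and symmetric, and $U=(u_1,\dots,u_n)$ ranges over the orthogonal group. In the *complex case*, an integer $0\le r\le d$ is fixed, $\mathcal A$ is symmetric in its first $r$ indices and in its last $d-r$ indices, and $U$ ranges over the unitary group. The cumulant tensor with entries $\operatorname{cum}(z_{i_1}^*,\dots,z_{i_r}^*,z_{i_{r+1}},\dots,z_{i_d})$ has these symmetries. Put
$$
P_{\mathcal A}(u)=\mathcal A\bullet_1u^{\mathsf H}\cdots\bullet_ru^{\mathsf H}\bullet_{r+1}u^{\mathsf T}\cdots\bullet_du^{\mathsf T},\qquad g_p(U)=P_{\mathcal A}(u_p).
$$
Thus $g(U)=(g_1(U),\dots,g_n(U))$ is the diagonal of $\mathcal A$ in the basis $U$. The $\ell_1$-based approximate diagonalization problem is
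$$
\max_U f(U),\qquad f(U)=\sum_{p=1}^n|g_p(U)|. \tag{1.1}
$$

For $d=3,4$, the function $f$ is the absolute-skewness or absolute-kurtosis contrast of ICA [14]. Li, Cai, Ding and Usevich [7] recently proposed the Jacobi-SubG algorithm for (1.1) and proved that its iterates converge. A related model is solved by proximal alternating maximization in [9]. The experiments in [7] report the normalized value $f/(\sqrt n\|\mathcal A\|_F)$, which lies in $[0,1]$. The convergence theory gives no lower bound on this value. This leads to our question:

*How large a diagonal, compared with $\|\mathcal A\|_F$, can always be obtained by a change of orthonormal basis?*

For a symmetric matrix, the spectral theorem gives a diagonal whose $\ell_2$-norm equals the Frobenius norm. For $d\ge3$, exact diagonalization is generally impossible, and we are not aware of an earlier study of the question for (1.1).

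The closest results concern the best rank-one approximation ratio. Every real symmetric tensor has a unit vector $u$ with
$$
|P_{\mathcal A}(u)|\ge n^{-(d-1)/2}\|\mathcal A\|_F; \tag{1.2}
$$
see [1, 10]. Kozhasov and Tonelli-Cueto [6] showed that this order is optimal for fixed $d$. Yang [15] bounds the sum of squared diagonal entries, allowing a different basis in each mode. For square factors, Lemmas 4.1–4.3 of [15] guarantee the fraction $n^{-(2d-3)}$ of $\|\mathcal A\|_F^2$. Li, Usevich and Comon [8] compare local, pairwise and global maximizers of the squared contrast of [4].

Two obvious approaches fall short. First, for a real traceless tensor, the mean of $f$ at a Haar-distributed basis is at most $\sqrt{d!}\,n^{1-d/2}\|\mathcal A\|_F$, by a second-moment computation. Second, one may repeatedly take a best rank-one direction and pass to its orthogonal complement, as in deflation methods for ICA [5]. For $P_{\mathcal A}(x)=x_1\|x\|^2$, this picks $\pm e_1$, after which nothing remains. It gives $f=1$, whereas $\|\mathcal A\|_F=\sqrt{(n+2)/3}$ and $\max f=\sqrt n$.

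Our results are the following.

- With $q=2/(d-1)$, every tensor has a basis $U$ such that
$$
\|\mathcal A\|_F^{\,q}\le K\sum_{p=1}^n|g_p(U)|^q,
$$
where $K$ does not depend on $n$. In the real case, $K=14$ works for all orders at once. For real third-order tensors, we obtain
$$
\max_Uf(U)\ge\tfrac12\|\mathcal A\|_F,
$$
and $1/2$ cannot be replaced by a number larger than $1/\sqrt2$.

- The exponent $q$ is the largest possible, and the worst case of $\max f/\|\mathcal A\|_F$ is of order $n^{(3-d)/2}$. This improves by a factor of order $n$ on what (1.2) gives, and by a factor of order $\sqrt n$ on a random basis. A deterministic polynomial-time algorithm attains this order. Its main ingredient is an extension of (1.2) to arbitrary positive semidefinite weights, with no loss in the constant.

- We determine the order guaranteed at points that are both local maximizers and optimal under every plane rotation. In the real case, it is $n^{-1/2}\|\mathcal A\|_F$ for $d=3$, and there is no guarantee for $d\ge4$.

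**Remark 1.1.** For a centered and whitened real random vector and $d=3$, the quantity $\|\mathcal A\|_F^2$ is Mardia's multivariate skewness [13]. Some rotation of the vector therefore has absolute marginal skewnesses summing to at least half the square root of Mardia's skewness.

Restricting to cumulant tensors does not improve the real worst case. Given $\mathcal A$, linear independence of monomials provides a bounded, compactly supported function $h$ whose moments of order less than $d$ vanish and whose moment tensor of order $d$ is $\mathcal A$. For small $\varepsilon>0$, adding $\varepsilon h$ to the standard Gaussian density gives a whitened law with $d$th cumulant tensor $\varepsilon\mathcal A$.

Section 2 collects auxiliary facts. Section 3 presents the algorithm and the main results, and Section 4 solves the subproblem on which they rest. Section 5 treats local maximizers, and Section 6 concludes.

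## 2. Preliminaries

### 2.1. Restriction to a subspace

For an $n\times m$ matrix $V$, write
$$
\mathcal A_V=\mathcal A\bullet_1V^{\mathsf H}\cdots\bullet_rV^{\mathsf H}\bullet_{r+1}V^{\mathsf T}\cdots\bullet_dV^{\mathsf T}.
$$
This tensor has the same symmetries as $\mathcal A$, and $P_{\mathcal A_V}(x)=P_{\mathcal A}(Vx)$. If $V$ is unitary, then $\|\mathcal A_V\|_F=\|\mathcal A\|_F$. For a unit vector $u$, let $\mathcal A^{\perp u}=\mathcal A_V$, where the columns of $V$ are an orthonormal basis of $u^\perp$. Its norm does not depend on this basis, and is zero when $n=1$.

For $\mathcal A\ne0$, define the Hermitian matrix $R=R(\mathcal A)$ by
$$
u^{\mathsf H}Ru=\frac1{d\|\mathcal A\|_F^2}\Big(\sum_{l\le r}\|\mathcal A\bullet_lu^{\mathsf H}\|_F^2+\sum_{l>r}\|\mathcal A\bullet_lu^{\mathsf T}\|_F^2\Big).
$$
It is positive semidefinite and has trace one. In the real case, it is the normalized Gram matrix of the slices of $\mathcal A$. It controls how much of the tensor is lost when a direction is removed.

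**Lemma 2.1.** *If $\|\mathcal A\|_F=1$ and $\|u\|=1$, then*
$$
\|\mathcal A^{\perp u}\|_F^2\ge1-d\,u^{\mathsf H}Ru+(d-1)|P_{\mathcal A}(u)|^2 .
$$

*Proof.* Choose coordinates in which $u=e_1$, and let $N(\mathbf i)$ count the positions of a multi-index $\mathbf i$ that equal $1$. Then
$$
d\,u^{\mathsf H}Ru=\sum_{\mathbf i}N(\mathbf i)|\mathcal A_{\mathbf i}|^2,\qquad 1-\|\mathcal A^{\perp u}\|_F^2=\sum_{N(\mathbf i)\ge1}|\mathcal A_{\mathbf i}|^2 .
$$
The first sum exceeds the second by at least $(d-1)|\mathcal A_{1\cdots1}|^2$. ∎

### 2.2. Binary forms

The Bernstein–Szegő inequality [3, Theorem 5.1.3] states that a real trigonometric polynomial $T$ of degree at most $k$, where $k\ge1$, satisfies
$$
T(0)^2+k^{-2}T'(0)^2\le\max_\theta T(\theta)^2. \tag{2.1}
$$
For real $\mathcal A$, let $\mathcal A[x_1,\dots,x_d]$ denote the associated multilinear form. The next lemma is Banach's theorem on symmetric forms [2]. We recall its classical derivation from (2.1), which is constructive.

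**Lemma 2.2.** *Let $\mathcal A$ be real and symmetric. Equip $\mathbb R^n$ with any inner product, and let $x_1,\dots,x_d$ be unit vectors for it. Set $z_1=x_1$. For $k=2,\dots,d$, let $z_k$ maximize $|\mathcal A[z,\dots,z,x_{k+1},\dots,x_d]|$ over the unit vectors $z\in\operatorname{span}\{z_{k-1},x_k\}$. Then*
$$
|P_{\mathcal A}(z_d)|\ge|\mathcal A[x_1,\dots,x_d]|.
$$

*Proof.* It suffices to show that the $k$th maximum is at least the modulus of
$$
a=\mathcal A[z_{k-1},\dots,z_{k-1},x_k,\dots,x_d].
$$
This is clear if $x_k=\pm z_{k-1}$. Otherwise write $x_k=\cos\phi\,z_{k-1}+\sin\phi\,y$, with $y$ a unit vector orthogonal to $z_{k-1}$. Let $T(\theta)$ be the value of $\mathcal A[z,\dots,z,x_{k+1},\dots,x_d]$ at $z=\cos\theta\,z_{k-1}+\sin\theta\,y$. Then $a=T(0)\cos\phi+k^{-1}T'(0)\sin\phi$. Cauchy–Schwarz and (2.1) give $|a|\le\max|T|$. ∎

We also need a standard estimate obtained from Jensen's formula, in the manner of Mahler [12]. Here $\mathbb E$ denotes the mean over $\theta\in[0,2\pi]$.

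**Lemma 2.3.** *A nonzero real symmetric tensor $\mathcal B$ of dimension two and order $k\ge0$ satisfies*
$$
\mathbb E\ln|P_{\mathcal B}(\cos\theta,\sin\theta)|\ge\ln\|\mathcal B\|_F-k\ln2 .
$$

*Proof.* The case $k=0$ is trivial. Otherwise factor $P_{\mathcal B}(x)=\prod_{j=1}^k\ell_j^{\mathsf T}x$ with $\ell_j\in\mathbb C^2$. Since $\mathcal B$ is the symmetrization of $\ell_1\otimes\cdots\otimes\ell_k$, we have $\|\mathcal B\|_F\le\prod_j\|\ell_j\|$. On the unit circle, the $j$th factor equals $\alpha_+e^{\mathrm i\theta}+\alpha_-e^{-\mathrm i\theta}$, where $|\alpha_+|^2+|\alpha_-|^2=\|\ell_j\|^2/2$. The mean of its log-modulus is $\ln\max\{|\alpha_+|,|\alpha_-|\}\ge\ln(\|\ell_j\|/2)$. Summing over $j$ proves the claim. ∎

## 3. Weighted deflation and the dimension-free bound

This section states the algorithm and its guarantees. Proposition 3.1 is proved in Section 4, and the remaining results in Appendix A. Throughout, $q=2/(d-1)$. We set $b=1$ in the real case and $b=\binom dr$ in the complex case.

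### 3.1. The weighted deflation algorithm

By Lemma 2.1, removing a direction $u$ costs at most $d\,u^{\mathsf H}Ru$ in squared norm. We look for a direction whose diagonal entry pays for this loss. The following weighted form of (1.2) shows that one always exists.

**Proposition 3.1.** *Let $\|\mathcal A\|_F=1$, and let $M$ be any positive semidefinite matrix of trace one, real in the real case. Subalgorithm DS-R or DS-C of Section 4 returns a unit vector $u$ such that*
$$
b\,|P_{\mathcal A}(u)|^2\ge(u^{\mathsf H}Mu)^{d-1}. \tag{3.1}
$$

In the real case, $M=I/n$ recovers (1.2). The algorithm instead takes $M=R(\mathcal A)$, and recomputes it after every step.

**Algorithm 1 (Weighted deflation).** Set $\mathcal A_1=\mathcal A$ and $V_1=I_n$. For $k=1,\dots,n$, perform the following steps.

- **Step I.** If $\mathcal A_k=0$, choose any unit vector $w_k$ of length $n-k+1$. Otherwise obtain $w_k$ from Proposition 3.1, applied to $\mathcal A_k/\|\mathcal A_k\|_F$ and $M=R(\mathcal A_k)$.
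- **Step II.** Set $u_k=V_kw_k$.
- **Step III.** Let the columns of $N_k$ be an orthonormal basis of $w_k^\perp$. Set $V_{k+1}=V_kN_k$ and $\mathcal A_{k+1}=(\mathcal A_k)_{N_k}$.

Return $U=(u_1,\dots,u_n)$.

Each iteration uses one symmetric eigendecomposition, at most $d-1$ maximizations of trigonometric polynomials of degree at most $d$, and $O(n^{d+1})$ further arithmetic operations for fixed $d$. We work in exact arithmetic and count the first two operations as $O(n^3)$ and $O(1)$, respectively. The total cost is then $O(n^{d+2})$.

### 3.2. Worst-case analysis

**Theorem 3.2 (Dimension-free diagonal inequality).** *Define*
$$
K=\begin{cases}2,&\text{in the real case with } d=3,\\ \min\{d,14\},&\text{in the real case with } d\ge4,\\ d\binom dr^{1/(d-1)}\le2d,&\text{in the complex case}.\end{cases}
$$
*For every $n$ and every $\mathcal A$, there is an orthonormal basis $U$ such that*
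$$
\|\mathcal A\|_F^{2/(d-1)}\le K\sum_{p=1}^n|g_p(U)|^{2/(d-1)}. \tag{3.2}
$$
*The output of Algorithm 1 satisfies (3.2), with $K$ replaced by $d$ in the real case when $d>14$.*

The theorem determines the worst case for a whole scale of contrasts. Define
$$
\rho_\nu(n)=\min_{\|\mathcal A\|_F=1}\ \max_U\|g(U)\|_\nu .
$$
Here $\nu=1$ corresponds to (1.1), $\nu=2$ to the squared contrast of [4], and $\nu=\infty$ to best rank-one approximation.

**Corollary 3.3 (Optimality).** *There is a constant $C_d$, depending only on $d$, such that for all $n\ge2$ and $q\le\nu\le\infty$,*
$$
K^{-(d-1)/2}\,n^{\frac1\nu-\frac{d-1}2}\le\rho_\nu(n)\le C_d\,n^{\frac1\nu-\frac{d-1}2}.
$$
*In particular, no exponent larger than $2/(d-1)$ gives a dimension-free inequality. In the real third-order case,*
$$
\frac12\le\inf_{n}\rho_1(n)\le\frac1{\sqrt2}.
$$

The convergence theorem in [7] requires all diagonal entries to be nonzero at the starting point. This is compatible with our bound.

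**Corollary 3.4 (Initialization of Jacobi-SubG).** *Let $\mathcal A\ne0$ be a cumulant tensor of one of the types below, with $n\ge2$, and let $0<\varepsilon<1$. Arbitrarily close to the output of Algorithm 1, there is an admissible starting point from which Jacobi-SubG, with the subproblem solvers of [7], converges to a point $U_*$ satisfying*
$$
f(U_*)\ge(1-\varepsilon)\,c\,\|\mathcal A\|_F .
$$

| Tensor | Real, $d=3$ | Complex, $d=3$, $r=1$ | Real, $d=4$ | Complex, $d=4$, $r=2$ |
|---|---|---|---|---|
| $c$ | $1/2$ | $1/(3\sqrt3)$ | $1/(8\sqrt n)$ | $1/(8\sqrt{6n})$ |

## 4. Solving the direction subproblem

### 4.1. Real case

The usual proof of (1.2) selects a fiber of $\mathcal A$ with large norm; see [10]. We use weighted fibers instead. Each fiber is measured in its own Euclidean norm, in which Lemma 2.2 is then applied.

**Subalgorithm DS-R (Direction selection, real case).**

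1. If $M$ is singular, return a unit vector in its kernel. Otherwise pass to an orthonormal eigenbasis, so that $M=\operatorname{Diag}(\mu_1,\dots,\mu_n)$ with all $\mu_i>0$.
2. For each $\mathbf j=(j_1,\dots,j_{d-1})$, compute
$$
t_{\mathbf j}=\Big(\sum_{m=1}^{d-1}\frac1{\mu_{j_m}}\Big)^{-1},\qquad
\sigma_{\mathbf j}=\frac1{\mu_{j_1}\cdots\mu_{j_{d-1}}}\sum_{k=1}^n\frac{t_{\mathbf j}}{t_{\mathbf j}+\mu_k}\,\mathcal A_{\mathbf jk}^2 .
$$
Choose $\mathbf j$ maximizing $\sigma_{\mathbf j}$, and put $t=t_{\mathbf j}$.
3. Define $\|x\|_t^2=x^{\mathsf T}(M+tI)x$. Set $x_m=e_{j_m}/\sqrt{t+\mu_{j_m}}$ for $m<d$. Set $x_d=y/\|y\|_t$, where $y_k=\mathcal A_{\mathbf jk}/(t+\mu_k)$.
4. Apply Lemma 2.2 to $x_1,\dots,x_d$ and the norm $\|\cdot\|_t$, obtaining $z=z_d$. Return $u=z/\|z\|$, expressed in the original coordinates.

Two estimates are needed for the nonsingular case. The first also shows that $y\ne0$ in Step 3.

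**Lemma 4.1.** *The selected multi-index satisfies $\sigma_{\mathbf j}\ge1/d$.*

*Proof.* For $\mathbf i=(i_1,\dots,i_d)$, put
$$
\lambda_l(\mathbf i)=\frac{\mu_{i_l}^{-1}}{\mu_{i_1}^{-1}+\cdots+\mu_{i_d}^{-1}},\qquad l=1,\dots,d.
$$
These numbers sum to one over $l$. Since $\mathcal A$ is symmetric and has norm one, $\sum_{\mathbf i}\lambda_l(\mathbf i)\mathcal A_{\mathbf i}^2=1/d$ for each $l$. Moreover, $\lambda_d(\mathbf j,k)=t_{\mathbf j}/(t_{\mathbf j}+\mu_k)$. Hence
$$
\sum_{\mathbf j}\mu_{j_1}\cdots\mu_{j_{d-1}}\,\sigma_{\mathbf j}=\frac1d .
$$
The coefficients $\mu_{j_1}\cdots\mu_{j_{d-1}}$ sum to $(\operatorname{tr}M)^{d-1}=1$, so the largest $\sigma_{\mathbf j}$ is at least $1/d$. ∎

**Lemma 4.2.** *The vectors in Step 3 have $\|x_m\|_t=1$ and satisfy*
$$
\mathcal A[x_1,\dots,x_d]^2\ge\frac{(d-1)^{d-1}}{d^d\,t}.
$$

*Proof.* The normalization is immediate. Since
$$
\sum_k\mathcal A_{\mathbf jk}y_k=\|y\|_t^2=\sum_k\frac{\mathcal A_{\mathbf jk}^2}{t+\mu_k},
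$$
we obtain
$$
\mathcal A[x_1,\dots,x_d]^2=\prod_{m<d}\frac1{t+\mu_{j_m}}\ \sum_k\frac{\mathcal A_{\mathbf jk}^2}{t+\mu_k}
=\frac{\sigma_{\mathbf j}}t\prod_{m<d}\Big(1+\frac t{\mu_{j_m}}\Big)^{-1}.
$$
The choice of $t$ gives $\sum_{m<d}t/\mu_{j_m}=1$. By the arithmetic–geometric mean inequality, the last product is at least $((d-1)/d)^{d-1}$. Lemma 4.1 completes the proof. ∎

*Proof of Proposition 3.1 in the real case.* If $M$ is singular, the right-hand side of (3.1) is zero. Otherwise put $s=u^{\mathsf T}Mu$. Since $\|z\|_t=1$, we have $\|z\|^{-2}=\|u\|_t^2=t+s$. Lemmas 2.2 and 4.2 yield
$$
P_{\mathcal A}(u)^2=(t+s)^dP_{\mathcal A}(z)^2\ge\frac{(d-1)^{d-1}}t\Big(\frac{t+s}d\Big)^d\ge s^{d-1}.
$$
The last step is the arithmetic–geometric mean inequality for $t$ and $d-1$ copies of $s/(d-1)$. ∎

### 4.2. Complex case

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ through $u=Lx$, where $L=[\,I_n\ \ \mathrm iI_n\,]$. Then $\|Lx\|=\|x\|$ for real $x$.

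**Subalgorithm DS-C (Direction selection, complex case).**

1. Symmetrize $\mathcal A_L$ over all $d$ modes. Let $\mathcal C$ be the real or the imaginary part of the result, whichever has the larger Frobenius norm.
2. Apply DS-R to $\mathcal C/\|\mathcal C\|_F$ and $\widetilde M=\frac12\operatorname{Re}(L^{\mathsf H}ML)$, obtaining $x$. Return $u=Lx$.

*Proof of Proposition 3.1 in the complex case.* We have $LL^{\mathsf H}=2I$ and $LL^{\mathsf T}=0$. The first identity gives $\|\mathcal A_L\|_F^2=2^d$. The second says that the ranges of $L^{\mathsf H}$ and $L^{\mathsf T}$ are orthogonal subspaces of $\mathbb C^{2n}$.

By the symmetries of $\mathcal A$, the symmetrization of $\mathcal A_L$ is the average of $b=\binom dr$ copies of $\mathcal A_L$ with permuted modes. There is one copy for each choice of the $r$ modes lying in the range of $L^{\mathsf H}$. These copies are mutually orthogonal, so their average has squared norm $2^d/b$. Consequently,
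$$
\|\mathcal C\|_F^2\ge2^{d-1}/b .
$$

For real $x$, the number $P_{\mathcal C}(x)$ is the real or imaginary part of $P_{\mathcal A}(Lx)$. The matrix $\widetilde M$ is positive semidefinite with trace one, and $x^{\mathsf T}\widetilde Mx=\frac12u^{\mathsf H}Mu$. The real case therefore gives
$$
|P_{\mathcal A}(u)|^2\ge P_{\mathcal C}(x)^2\ge\frac{2^{d-1}}b\Big(\frac{u^{\mathsf H}Mu}2\Big)^{d-1},
$$
which is (3.1). ∎

## 5. Lower bounds at local maximizers

We now show that the bound in Corollary 3.4 depends on the initialization. This section concerns the real case. Call $U$ a *pairwise maximizer* if no rotation of two of its columns increases $f$. Jacobi-SubG does not move from such a point.

**Theorem 5.1.**

1. *If $d=3$ and $U$ is both a local and a pairwise maximizer of $f$, then $f(U)\ge\|\mathcal A\|_F/(7\sqrt n)$.*
2. *If $d=3$ and $n\ge3$, there is a tensor for which $I_n$ is a strict local and a pairwise maximizer, and $0<f(I_n)\le5\|\mathcal A\|_F/\sqrt n$.*
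3. *If $n\ge d\ge4$ and $\varepsilon>0$, there is a tensor for which $I_n$ is a strict local and a pairwise maximizer, and $0<f(I_n)\le\varepsilon\|\mathcal A\|_F$.*

The family used in part 2, and the form of the test direction in part 1, appear in dimensions three and four for the squared contrast in [8, Examples 4.6 and 4.7].

*Proof.* For $d=3$, put $F(U)=\sum_pg_p(U)$ and $\Lambda_{jp}=\mathcal A_{ppj}$. If $\Omega$ is skew-symmetric with columns $\omega_p$, Taylor expansion gives
$$
F(e^\Omega)=F(I)+3\langle\Lambda,\Omega\rangle+\tfrac32H(\Omega)+O(\|\Omega\|_F^3),
$$
where
$$
H(\Omega)=2\sum_p\mathcal A[e_p,\omega_p,\omega_p]-\langle\Lambda,\Omega^{\mathsf T}\Omega\rangle. \tag{5.1}
$$

*Part 1.* After changing coordinates and column signs, we may assume that $U=I$ and $g_p=\mathcal A_{ppp}\ge0$ for all $p$. Since $F\le f$ with equality at $I$, the identity is a local maximizer of $F$. Thus $\Lambda$ is symmetric and $H\le0$.

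For $i\ne j$, consider
$$
T(\theta)=P_{\mathcal A}(\cos\theta\,e_i+\sin\theta\,e_j)-P_{\mathcal A}(-\sin\theta\,e_i+\cos\theta\,e_j).
$$
Pairwise maximality gives $|T|\le g_i+g_j$. Since $T(0)=g_i-g_j$ and $T'(0)=6\Lambda_{ij}$, inequality (2.1) with $k=3$ yields
$$
\Lambda_{ij}^2\le g_ig_j. \tag{5.2}
$$
This also holds for $i=j$.

Next take $\Omega=xe_p^{\mathsf T}-e_px^{\mathsf T}$ with $x_p=0$. Then $\omega_p=x$, $\omega_j=-x_je_p$ for $j\ne p$, and $\Omega^{\mathsf T}\Omega=\|x\|^2e_pe_p^{\mathsf T}+xx^{\mathsf T}$. By (5.1), $-H(\Omega)=x^{\mathsf T}Sx$, where for distinct $j,k\ne p$,
$$
S_{jj}=g_p+g_j-4\Lambda_{jp},\qquad S_{jk}=\Lambda_{jk}-2\mathcal A_{pjk}.
$$
The matrix $S$ is positive semidefinite.

Label any three distinct indices so that $g_p\le g_j,g_k$. Then (5.2) gives $S_{jj}\le6g_j$ and $S_{kk}\le6g_k$. Hence $|S_{jk}|\le6\sqrt{g_jg_k}$, and so $|\mathcal A_{pjk}|\le\frac72\sqrt{g_jg_k}$. Entries with a repeated index are covered by (5.2). Therefore every entry satisfies
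$$
\mathcal A_{ijk}^2\le\tfrac{49}4(g_ig_j+g_jg_k+g_ig_k).
$$
Summation gives $\|\mathcal A\|_F^2\le\frac{147}4\,nf(I)^2\le49\,nf(I)^2$.

*Parts 2 and 3.* Let the diagonal entries of $\mathcal A$ equal $1$, let the entries with pairwise distinct indices equal $\kappa$, and let all other entries vanish. Then $f(I)=n$. Every principal subtensor of dimension two is diagonal. After a plane rotation, the two affected terms of $f$ therefore sum to at most $2(|\cos\theta|^d+|\sin\theta|^d)\le2$. Thus $I$ is a pairwise maximizer.

For $d=3$, choose $\kappa=-1/4$. Here $\Lambda=I$, and (5.1) becomes
$$
H(\Omega)=-\tfrac12\sum_p\big((\mathbf 1^{\mathsf T}\omega_p)^2-\|\omega_p\|^2\big)-\|\Omega\|_F^2\le-\tfrac12\|\Omega\|_F^2 .
$$
Since $f=F$ near $I$, the identity is a strict local maximizer. Moreover,
$$
\|\mathcal A\|_F^2=\frac{n(n^2-3n+18)}{16}\ge\frac{n^3}{25},
$$
which proves part 2.

For $d\ge4$, a product of $d$ distinct coordinates of a column of $e^\Omega$ is $O(\|\Omega\|_F^{d-1})$. Hence, for every fixed $\kappa$,
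$$
f(e^\Omega)=n-\tfrac d2\|\Omega\|_F^2+O(\|\Omega\|_F^3).
$$
The identity is again a strict local maximizer. Since $n\ge d$, we have $\|\mathcal A\|_F\ge|\kappa|$, and a large $|\kappa|$ proves part 3. ∎

## 6. Conclusion

The identity between the Frobenius norm of a symmetric matrix and the $\ell_2$-norm of its eigenvalues has a one-sided analogue in every order, with $2$ replaced by $2/(d-1)$. At order three, the resulting norm is exactly the absolute-skewness contrast. Weighted deflation attains the optimal worst-case order, which local and pairwise optimality do not ensure.

We have not determined the best constants. For real third-order tensors, the best constant in $\max f\ge c\|\mathcal A\|_F$ lies in $[1/2,1/\sqrt2]$. The practical performance of Algorithm 1 also remains to be tested.

## Appendix A. Proofs for weighted deflation

*Proof of Theorem 3.2.* It suffices to find, for each tensor, a unit vector $w$ such that
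$$
\|\mathcal A\|_F^q\le K|P_{\mathcal A}(w)|^q+\|\mathcal A^{\perp w}\|_F^q. \tag{A.1}
$$
Indeed, use such vectors in Step I of Algorithm 1. Then $g_k(U)=P_{\mathcal A_k}(w_k)$, and the inequalities (A.1) telescope to (3.2). Inequality (A.1) is homogeneous and trivial for $\mathcal A=0$, so assume $\|\mathcal A\|_F=1$.

*Step 1: the constant $d\,b^{1/(d-1)}$.* Let $w$ be given by Proposition 3.1 with $M=R$. Then
$$
w^{\mathsf H}Rw\le b^{1/(d-1)}|P_{\mathcal A}(w)|^q.
$$
Since $\|\mathcal A^{\perp w}\|_F\le1$ and $q\le2$, Lemma 2.1 gives
$$
\|\mathcal A^{\perp w}\|_F^q\ge\|\mathcal A^{\perp w}\|_F^2\ge1-d\,b^{1/(d-1)}|P_{\mathcal A}(w)|^q .
$$
This proves (A.1) with $K=d$ in the real case, and with the stated $K$ in the complex case. The bound $K\le2d$ follows from $\binom dr\le2^{d-1}$.

*Step 2: the real case with $d=3$.* For the same $w$, put $\tau=|P_{\mathcal A}(w)|$, so that $\tau\ge w^{\mathsf T}Rw$. If $\tau\ge1/2$, then (A.1) holds with $K=2$. Otherwise Lemma 2.1 gives
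$$
\|\mathcal A^{\perp w}\|_F^2\ge1-3\tau+2\tau^2=(1-\tau)(1-2\tau)\ge(1-2\tau)^2,
$$
and (A.1) again holds with $K=2$.

*Step 3: the real case with $d\ge15$.* To obtain a constant independent of $d$, we follow the choice of direction by a plane rotation. If $n=1$, then (A.1) is trivial. If $R$ is singular, a unit vector in its kernel satisfies (A.1) by Lemma 2.1. So let $n\ge2$, and let $\mu_1\ge\cdots\ge\mu_n>0$ be the eigenvalues of $R$.

Obtain $M$ from $R$ by raising $\mu_n$ to $\mu_{n-1}$, keeping the eigenvectors. Apply Proposition 3.1 to $M/\operatorname{tr}M$, obtaining $u$, and put $s=u^{\mathsf T}Mu$. Then $s\ge\mu_{n-1}$ and $\operatorname{tr}M\le1+s$. Hence
$$
|P_{\mathcal A}(u)|^q\ge\frac s{1+s}. \tag{A.2}
$$
Choose a unit vector $v\perp u$ in the span of the last two eigenvectors. Both $u^{\mathsf T}Ru$ and $v^{\mathsf T}Rv$ are at most $s$. Take coordinates in which $u=e_1$ and $v=e_2$, and set $w_\theta=\cos\theta\,e_1+\sin\theta\,e_2$.

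Partition the entries of $\mathcal A$ into blocks as follows. Choose a set of modes whose indices range over $\{1,2\}$, and fix the other indices in $\{3,\dots,n\}$. Each block $\mathcal B$ is a symmetric tensor of dimension two and some order $k_{\mathcal B}\in\{0,\dots,d\}$. Put $\gamma_{\mathcal B}=\|\mathcal B\|_F^2$, and let all sums run over the nonzero blocks. Counting indices as in Lemma 2.1 gives
$$
\sum\gamma_{\mathcal B}=1,\qquad\sum k_{\mathcal B}\gamma_{\mathcal B}=d(R_{11}+R_{22})\le2ds .
$$
The vectors $-\sin\theta\,e_1+\cos\theta\,e_2,e_3,\dots,e_n$ form an orthonormal basis of $w_\theta^\perp$, so
$$
\|\mathcal A^{\perp w_\theta}\|_F^2=\sum P_{\mathcal B}(-\sin\theta,\cos\theta)^2 .
$$
Concavity of the logarithm and Lemma 2.3 yield
$$
\mathbb E\ln\|\mathcal A^{\perp w_\theta}\|_F^2\ge\sum\gamma_{\mathcal B}\,\mathbb E\ln\frac{P_{\mathcal B}(-\sin\theta,\cos\theta)^2}{\gamma_{\mathcal B}}\ge-4ds\ln2 .
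$$
Put $\beta=qd=2d/(d-1)$ and $a=2\beta\ln2$, so that $a\ge2$. Jensen's inequality gives
$$
\mathbb E\|\mathcal A^{\perp w_\theta}\|_F^q\ge e^{-as}. \tag{A.3}
$$

The block of order $d$ has norm at least $|P_{\mathcal A}(u)|$, and its form takes the value $P_{\mathcal A}(w_\theta)$ at $(\cos\theta,\sin\theta)$. Lemma 2.3, Jensen's inequality and (A.2) therefore give
$$
\mathbb E|P_{\mathcal A}(w_\theta)|^q\ge2^{-\beta}\frac s{1+s}. \tag{A.4}
$$
For $x\ge0$, we have $1-e^{-x}\le x/(1+x/2)$. Since $a\ge2$, it follows that $1-e^{-as}\le as/(1+s)$. Combining this with (A.3) and (A.4), we obtain
$$
\mathbb E\Big(2^\beta a\,|P_{\mathcal A}(w_\theta)|^q+\|\mathcal A^{\perp w_\theta}\|_F^q\Big)\ge1 .
$$
Thus some $w_\theta$ satisfies (A.1) with constant $2^\beta a$. For $d\ge15$, we have $\beta\le15/7$, and hence
$$
2^\beta a\le2^{22/7}\cdot\tfrac{15}7\ln2<14 .
$$
Step 1 covers $d\le14$, and the proof is complete. ∎

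*Proof of Corollary 3.3.* Hölder's inequality gives $\|g\|_q\le n^{1/q-1/\nu}\|g\|_\nu$. Since $1/q=(d-1)/2$, the lower bound follows from (3.2).

For the upper bound, we use [6, Theorem 1.2]. It states that, for $d\ge3$ and $n\ge2$, there is a real symmetric tensor with $\|\mathcal A\|_F=1$ such that
$$
|\mathcal A[x_1,\dots,x_d]|\le C_d'\,n^{-(d-1)/2}
$$
for all real unit vectors $x_1,\dots,x_d$, where $C_d'$ depends only on $d$. This tensor is also admissible in the complex case, for every $r$. A complex unit vector satisfies $\|\operatorname{Re}u\|+\|\operatorname{Im}u\|\le\sqrt2$. Multilinear expansion therefore gives $|P_{\mathcal A}(u)|\le2^{d/2}C_d'n^{-(d-1)/2}$. The upper bound follows from $\|g\|_\nu\le n^{1/\nu}\|g\|_\infty$. It tends to zero as $n\to\infty$ whenever $\nu>q$.

Finally, consider the Chebyshev cubic $P_{\mathcal A}(x)=x_1^3-3x_1x_2^2$ on $\mathbb R^2$, which is also extremal for (1.2) [1]. It has $\|\mathcal A\|_F=2$. If the first column of $U$ has angle $\theta$, then $f(U)=|\cos3\theta|+|\sin3\theta|\le\sqrt2$. Hence $\rho_1(2)\le1/\sqrt2$. ∎

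*Proof of Corollary 3.4.* By Theorem 3.2 and Hölder's inequality, the output $\widehat U$ of Algorithm 1 satisfies
$$
f(\widehat U)\ge K^{-(d-1)/2}n^{(3-d)/2}\|\mathcal A\|_F=c\|\mathcal A\|_F .
$$
In particular, $P_{\mathcal A}$ is not identically zero. Since $n\ge2$, every unit vector occurs as the $p$th column of a matrix in each connected component of the group. Thus each real-analytic function $g_p$ has a nowhere dense zero set. By continuity, arbitrarily close to $\widehat U$ there is a matrix $U_0$ with all $g_p(U_0)\ne0$ and $f(U_0)\ge(1-\varepsilon)c\|\mathcal A\|_F$.

It is proved in [7, Section 3.2] that, for the four types of cumulant tensors in the table, Jacobi-SubG started from any point with nonzero diagonal entries converges and never decreases $f$. Hence $f(U_*)\ge f(U_0)$. ∎
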